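# Shortest-Path Kernels on Random Regular Graphs: Positive Definiteness down to Half the Growth Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geodesic exponential kernel $e^{-\lambda d(u,v)}$ is defined on every metric space, but it need not be positive definite. An open problem of Feragen and Hauberg (COLT 2016) asks for the probability that it is positive definite on a finite random sample. This paper finds the sharp threshold for the shortest-path metric of the two basic models of a sparse network. Suppose that about $n^\gamma$ of the $n$ vertices are sampled, where $0<\gamma\le1$. On a random $\Delta$-regular graph, the probability tends to one for $\lambda>\frac\gamma2\log(\Delta-1)$ and to zero below this value. Positivity therefore persists while the row sums grow polynomially. On an Erdős–Rényi graph of mean degree $c>1$, the factor $\frac12$ is lost and the threshold is $\gamma\log c$. In both models, the order of the most negative eigenvalue below the threshold is also determined. The main ingredient is a spectral bound for the powers of a random regular graph that holds at every radius up to the diameter.

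## 1 Introduction

Kernel methods require a positive-definite similarity between data points. For data on manifolds and networks, a distance is often the only available structure, and a natural candidate is $e^{-\lambda d(u,v)}$. This kernel is positive semidefinite for all $\lambda>0$ only if the metric has negative type [1], which many geodesic metrics of interest do not [2]. Feragen and Hauberg observed that the kernel matrices of finite samples are nevertheless often positive definite over long intervals of bandwidths. They asked how the probability of this event depends on the geometry and on the sample [3].

For networks, every $\lambda$ is valid if the graph is obtained by gluing trees and cycles at single vertices [4]. On a general finite space, large values of $\lambda$ are valid by continuity or diagonal dominance [5], [6]. For maximum degree $\Delta$, diagonal dominance gives the range $\lambda>\log(2\Delta-1)$. Such arguments give no information once the row sums are large.

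In this paper, we settle the question for this kernel on random regular graphs and sparse Erdős–Rényi graphs. Let $h$ be the exponential growth rate of balls. The row sums of the full kernel matrix diverge when $\lambda<h$. We prove that on a random regular graph the matrix remains positive definite down to $\lambda=h/2$, and no further. We then prove that on an Erdős–Rényi graph it is indefinite for every $\lambda<h$. Both results are established for samples of every polynomial size.

The proof for regular graphs has two parts. The first is an explicit approximate inverse. The exact inverse is known for trees [7] and, block by block, for general graphs [8]. Fattahi and Sojoudi [9] used the tree formula as an approximate inverse on graphs with cycles, with an entrywise error controlled by the girth. We use it in the same role, but we must allow short cycles and control the error in spectral norm.

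The second part supplies this control through the matrices $\mathbb 1[d(u,v)\le k]$. Following Massoulié [10], the papers [11] and [12] analyzed such matrices in block models, for $k$ below one quarter and one twelfth of the typical distance, respectively. The kernel involves all distances, so we develop an argument that reaches the diameter.

Section 2 formulates the problem, Section 3 presents the results, and Section 4 concludes. The longer proofs are in the Appendix.

**Notations:** The symbols $I$, $J$ and $\mathbf 1$ denote the identity matrix, the all-ones matrix and the all-ones vector. We write $\|Y\|$ for the spectral norm, $\mathrm{eig}_{\min}(Y)$ for the least eigenvalue, and $Y_S$ for the principal submatrix on $S$. An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$. The relation $X\prec Y$ means that, for every $\varepsilon>0$, whp $|X|\le n^\varepsilon Y$ simultaneously for all vertices and lengths under consideration.

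## 2 Problem Formulation

Let $G$ be a graph on $\{1,\dots,n\}$ with shortest-path distance $d$, and put $q=e^{-\lambda}$. Define

$$K(u,v)=q^{d(u,v)},\qquad D_k(u,v)=\mathbb 1[d(u,v)\le k],$$

with $K(u,v)=0$ for vertices in different components. Then

$$K=(1-q)\sum_{k\ge0}q^kD_k. \tag{1}$$

Fix $\gamma\in(0,1]$ and let $N=n^\gamma$. The sample $S$ contains each vertex independently with probability $\zeta=N/n$, independently of $G$. The goal is to find the limiting probability that $K_S$ is positive definite in the following models.

- **Random regular graph:** $G$ is uniform among simple $\Delta$-regular graphs, with $\Delta\ge3$ fixed. We set $b=\Delta-1$ and $h=\log b$.
- **Erdős–Rényi graph:** Edges appear independently with probability $c/n$, with $c>1$ fixed. We set $h=\log c$.

In both cases, put $\alpha=\lambda/h$. We use five known facts.

- **(F1)** In the regular model, whp all nontrivial adjacency eigenvalues have modulus at most $2\sqrt b+o(1)$ [13], [14].
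- **(F2)** In the regular model, whp $D_k=J$ for all $k\ge k_*:=\lceil\log_b(n\log^2n)\rceil$ [15].
- **(F3)** In both models there is $\delta_0>0$ such that whp every ball of radius $L_0=\lfloor\delta_0\log n\rfloor$ contains at most one cycle [16], [17].
- **(F4)** Let $Z_j(u)$ be the number of vertices at distance $j$ from $u$. Each moment of $e^{-hj}Z_j(u)$ is bounded uniformly in $j$ and $n$, by comparison with a branching process. In particular, $Z_j(u)\prec e^{hj}$.
- **(F5)** Every fixed symmetric $n\times n$ matrix $Y$ satisfies $\mathbb E\|Y_S\|\le C\log n\,\big(\sqrt\zeta\,\|Y\|+\max_{u,v}|Y(u,v)|\big)$, with $C$ an absolute constant. This is a weak form of the main theorem of [18].

## 3 Main Results

### 3.1 A Closed-form Local Inverse

**Definition 1.** Suppose that the edges of $G$ are partitioned into **cells**, each of which is a single edge or an isometric cycle. Define

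$$H=I+\sum_{\text{cells }C}\big(K_C^{-1}-I_C\big), \tag{2}$$

where matrices indexed by the vertices of $C$ are padded with zeros.

The next lemma is a local form of the inverse formulas of [7], [8]. Recall that a *block* is a bridge or a maximal 2-connected subgraph.

**Lemma 1.** *Let $0\le q<1$.*

*(a) Every cell satisfies $\mathrm{eig}_{\min}(K_C)\ge(1-\sqrt q)^2/2$.*

*(b) Let $F$ be a connected subgraph containing $u$, $v$ and all cells through $u$. Suppose that these cells are blocks of $F$, and that $F$ contains a shortest path of $G$ from $v$ to each of their vertices. Then $(HK)(u,v)=I(u,v)$.*

**Proof:** An edge has eigenvalues $1\pm q$. A cycle of length $2p$ has the circulant eigenvalues

$$\frac{(1-q^2)(1-(-1)^jq^p)}{|1-qe^{\mathrm i\pi j/p}|^2}\ge\frac{(1-q)^2}{2}.$$

The matrix of any cycle is a principal submatrix of the matrix of its subdivision with parameter $\sqrt q$. This proves (a).

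For (b), each cell $C\ni u$ has a vertex $y_C$ through which every path of $F$ from $v$ enters $C$. Hence $K(w,v)=K(w,y_C)K(y_C,v)$ for $w\in C$. Applying $K_C^{-1}$ to this vector gives $K(y_C,v)$ times the unit vector at $y_C$. Therefore

$$(HK)(u,v)=K(u,v)\big(1-\#\{C\ni u:\ y_C\ne u\}\big).$$

The count is zero if $u=v$ and one otherwise. ∎

**Corollary 1.** *If a connected graph has at most one cycle and maximum degree $\Delta'\ge1$, then $\mathrm{eig}_{\min}(K)\ge c_q/\Delta'$, where $c_q>0$ depends only on $q$.*

**Proof:** Take the blocks as cells. Then $HK=I$ for all $q\in[0,1)$. Since $K=I$ at $q=0$, continuity shows that $K$ is positive definite. Each vertex lies in at most $\Delta'$ cells, so Lemma 1(a) gives $\|H\|\le\Delta'/c_q$. ∎

### 3.2 Graph Powers at All Radii

On a random graph, Lemma 1 applies only to nearby pairs. The next theorem handles the remaining pairs.

**Theorem 1.** *In the regular model, simultaneously for all $0\le k<k_*$,*

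$$\|D_k-p_kJ\|\prec b^{k/2},$$

*where $p_k=1-e^{-\mu_k}$ for deterministic numbers $\mu_k=(1+O(1/n))\,\frac{\Delta(b^k-1)}{(b-1)n}$.*

**Sketch of the Proof:** The matrix $D_k$ is an entrywise function of the number of paths of length at most $k$. The linear part of this function is controlled by (F1). Near the typical distance, the nonlinear part has entries of constant order, so it cannot be bounded in absolute value.

We represent the nonlinear part as an average of sums over pairs of paths. Each path carries a mean-zero weight, obtained by randomly switching its middle edge. In a trace expansion, every middle edge must then be seen by another factor. Counting the surviving terms once forward and once backward yields the square root. The full proof is in the Appendix. ∎

### 3.3 Sharp Threshold: Random Regular Graphs

**Theorem 2.** *In the regular model, fix $\gamma\in(0,1]$ and $\lambda>0$.*

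*(i) If $\lambda>\frac\gamma2\log(\Delta-1)$, then whp $K_S$ is positive definite.*

*(ii) If $\lambda<\frac\gamma2\log(\Delta-1)$, then whp $\mathrm{eig}_{\min}(K_S)=-n^{\gamma/2-\alpha+o(1)}$.*

A typical entry of $K_S$ has order $n^{-\alpha}$. Positivity therefore lasts until this entry reaches $N^{-1/2}$, at which point the row sums have order $\sqrt N$. For the full matrix of a random cubic graph, the threshold is $\frac12\log2\approx0.35$. The diagonal dominance bound is $\log5\approx1.61$.

**Remark 1.** For $\gamma=1$, the proof gives positivity simultaneously for all parameters $\lambda'\ge\lambda$. The bandwidth may thus be tuned on the data within this range.

### 3.4 Sharp Threshold: Erdős–Rényi Graphs

Erdős–Rényi graphs are also locally tree-like, and their small powers also exhibit square-root cancellation [11]. Nevertheless, their threshold is twice as large.

**Theorem 3.** *In the Erdős–Rényi model, fix $\gamma\in(0,1]$ and $\lambda>0$.*

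*(i) If $\lambda>\gamma\log c$, then whp $K_S$ is positive definite.*

*(ii) If $\lambda<\gamma\log c$, then whp $\mathrm{eig}_{\min}(K_S)=-n^{\gamma-\alpha+o(1)}$.*

The substance of this theorem is part (ii). The spheres around a vertex $u$ grow like $W_uc^j$ for a random weight $W_u$. Given the weights, the mean of $n^\alpha K(u,v)$ is asymptotically $(W_uW_v)^\alpha$ times a periodic function of $\log(W_uW_v)$. A constant function would give a positive kernel of rank one. Because distances are integers, the function is not constant, and this produces a large negative eigenvalue.

## 4 Conclusions

We located the transition of the shortest-path exponential kernel between positive definite and indefinite on samples from sparse random networks. The transition occurs when a typical nonzero entry has order $N^{-1/2}$ for random regular graphs, and order $N^{-1}$ for Erdős–Rényi graphs. The question of [3] is posed for general geodesic spaces, and our answer covers these two models. We do not treat the critical value of $\lambda$ itself, other powers of the distance, or predictive accuracy.

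## Appendix

The proof of Theorem 1 uses the configuration model and edge switchings (see [19]). Each vertex carries $\Delta$ half-edges, called *darts*, and $G$ is a uniform perfect matching of the darts. The result is simple with probability bounded away from zero, and is then uniform. Statements that hold whp therefore survive conditioning on simplicity. Lemmas 3 and 5 are stated under this conditioning.

Given $G$, split its edges uniformly at random into pairs, leaving one edge alone if their number is odd. The darts of a pair, or of the lone edge, form a *group*. A group of four darts is a *quartet*. Two properties follow from the construction.

- Given the groups, the matchings inside the quartets are independent and uniform over three possibilities. We call these matchings *states*.
- Given $G$, two fixed edges form a quartet with probability $\theta=2/(\Delta n)+O(n^{-2})$.

A *step* is an ordered pair $(x,y)$ of distinct darts in one group. It leads from the vertex of $x$ to the vertex of $y$. It is *real* if $x$ and $y$ are matched, and *virtual* otherwise. A *walk* is a sequence of consecutive steps that never leaves a vertex by the dart through which it just arrived. A *path* is a walk with distinct vertices. A walk is *real* if all its steps are real.

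For a fixed constant $r$, a walk is *tame* if it has at most $r$ virtual steps and uses no dart more than twice. There are $\prec b^L$ tame walks of length at most $L\le3k_*$ from a given vertex.

**Lemma 2.** *Fix $r$, $\varepsilon>0$ and $C_0$. For large $n$, the following holds with probability at least $1-n^{-C_0}$. For all $u,v$ and $L\le3k_*$, at most $n^\varepsilon(1+b^L/n)$ tame walks of length $L$ start at $u$ and end either at $v$ or at a vertex they visited earlier.*

**Proof:** Fix $u$, $v$ and $L\ge1$, and let $X$ count these walks. Write $\Lambda$ for a power of $\log n$ that may change from line to line.

Consider the bipartite multigraph whose nodes are the vertices and the groups, and whose links are the darts. It is generated by a uniform bijection from the darts to a fixed set of slots that are already grouped and matched. Our walks are non-backtracking walks in this multigraph. Each is determined by a *word*, which lists the choice made at every node. At most $\Lambda b^L$ words have at most $r$ virtual steps.

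Fix a constant $j$. Follow $j$ given words from $u$, revealing the bijection as needed. Call a newly revealed link a *collision* if it leads to a visited node, where $u$ and $v$ count as visited from the start. There are at most $2jL$ revelations, and each is a collision with conditional probability $O(jL/n)$. Hence at least $\kappa$ collisions occur with probability at most $(\Lambda/n)^\kappa$.

There are at most $n^{4j}$ tuples of words. For a large constant $\kappa$, the event $\mathcal E$ that every tuple has fewer than $\kappa$ collisions therefore has probability at least $1-n^{-C_0-4}$.

The revealed links that are not collisions form a forest. A walk from $u$ along revealed links is thus determined by its endpoint and the ordered list of directed collision links that it crosses. On $\mathcal E$, it follows that the union of at most $j$ counted walks contains at most $\Lambda$ counted walks. If $X\ge2\Lambda$, there are consequently at least $(X/2)^j$ sequences of $j$ counted walks in which each walk has a link unused by its predecessors.

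Every walk in such a sequence causes a collision. Indeed, suppose that its last new link leads to an unvisited node. Continuing would require another new link, so the walk ends there. This contradicts the condition on its endpoint. Therefore

$$\mathbb E\big[(X/2)^j;\ \mathcal E,\ X\ge2\Lambda\big]\le(\Lambda b^L/n)^j.$$

Markov's inequality with $j$ large, followed by a union bound over $u,v,L$, completes the proof. ∎

Fix $1\le k<k_*$ and put $B=b^{k/2}$, so that $B^2\prec n$. By Lemma 2,

$$\#\{\text{tame walks of length at most }k+2\text{ between two given vertices}\}\prec1. \tag{3}$$

A *route* is a path of length between $1$ and $k$. Its *middle step* is its central step. For even length, we take the central step nearer to the endpoint with the smaller label. Removing the middle step leaves two *arms*, each of length at most $k/2$.

Let $R(u,v)$ count the real routes from $u$ to $v$, and define

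$$\mu=\mu_k=\frac\theta2\sum_{j=1}^k\Delta^2b^{j-1}\asymp\frac{B^2}{n},\qquad g(j)=\int_0^1x^{j+1}e^{-\mu x}\,dx.$$

Thus $R(u,v)\prec1$, $\mu\prec1$, and $0\le g(j)\le1$ for $j\ge0$.

Apply the identity $\phi(0)=\phi(1)-\phi'(1)+\int_0^1x\phi''(x)\,dx$ to $\phi(x)=x^Re^{-\mu x}$. Off the diagonal, this gives the entrywise equality

$$D_k-p_kJ=e^{-\mu}(R-\mu J)-\rho(R), \tag{4}$$

where

$$\rho(R)=R(R-1)\,g(R-2)-2\mu R\,g(R-1)+\mu^2g(R). \tag{5}$$

Terms with a zero coefficient are omitted. Expression (5) is the Stein–Chen operator [20] applied twice to $g$.

**Lemma 3.** $\|R-\mu J\|\prec B$.

**Proof:** Let $A_j$ count the real walks of length $j$, and let $A=A_1$. In terms of Chebyshev polynomials of the second kind,

$$A_j=b^{j/2}U_j\!\left(\tfrac{A}{2\sqrt b}\right)-b^{j/2-1}U_{j-2}\!\left(\tfrac{A}{2\sqrt b}\right)\qquad(j\ge1).$$

Hence (F1) gives $\|A_j-\Delta b^{j-1}J/n\|\prec b^{j/2}$ for $1\le j\le k$.

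Let $\Gamma_t$ be the diagonal matrix that counts the oriented cycles of length $t$ through each vertex. By (3), $\|\Gamma_t\|\prec1$. Since $\mathbb E\operatorname{tr}\Gamma_t=O(b^t)$, we also have $\operatorname{tr}\Gamma_t\prec b^t$.

A walk that is not a path contains a cycle as a consecutive segment. Entrywise, therefore,

$$0\le\sum_{j=1}^kA_j-R\le\sum_{a+t+a'\le k}A_a\Gamma_tA_{a'}.$$

For $a+t\le k$, we have $\|A_a\Gamma_t^{1/2}\|\prec b^{a/2}+b^a\sqrt{b^t/n}\prec b^{a/2}$. Each of the $O(k^3)$ terms on the right thus has norm $\prec B$. Finally, $\mu-\sum_j\Delta b^{j-1}/n=O(\mu/n)$. ∎

An ordered pair $(P,P')$ of routes from $u$ to $v$ is *admissible* if:

- the two middle steps lie in different quartets $z$ and $z'$;
- no other step of $P$ or $P'$ lies in $z$ or $z'$;
- any two steps that share a dart share both darts.

Admissibility depends only on the groups. Let $\xi(P)$ be $1$ if the middle step of $P$ is real, and $-\frac12$ otherwise. Let $R^{z,z'}(u,v)$ count the real routes that avoid $z$ and $z'$. Define the symmetric matrix

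$$M(u,v)=\sum_{(P,P')\text{ admissible}}\xi(P)\,\xi(P')\;\mathbb 1[\text{all four arms are real}]\;g\big(R^{z,z'}(u,v)\big). \tag{6}$$

**Lemma 4.** *For every fixed even $m$ and all large $n$, $\mathbb E\operatorname{tr}M^m\le n^2B^m$.*

**Proof:** A term of the trace consists of vertices $v_1,\dots,v_m$, with $v_{m+1}=v_1$, and admissible pairs $(P_s,P'_s)$ from $v_s$ to $v_{s+1}$. Its value is a product of $m$ factors, each of modulus at most one.

*Surviving terms.* Fix the groups and a term. Condition on all states except those of the at most $2m$ middle quartets of the term. Call a route *potential* if all its steps outside these quartets are real. Whatever the remaining states are, a potential route has at most $4m$ virtual steps.

Factor $t$ vanishes unless $P_t$ and $P_t'$ are potential. It depends only on the quartets met by potential routes from $v_t$ to $v_{t+1}$. Moreover, factor $s$ depends on each of its own middle quartets only through the corresponding $\xi$, whose mean is $\frac13-\frac12\cdot\frac23=0$. The conditional expectation of the term is therefore zero unless the following holds, with $r=8m$:

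$(*)$ Every $P_s$ and $P'_s$ has at most $4m$ virtual steps. Each middle quartet of factor $s$ is met by a tame route from $v_t$ to $v_{t+1}$ for some $t\ne s$.

It remains to bound the expected number of terms satisfying $(*)$. The total number of terms is $n^{O(m)}$. We may thus work on the event of Lemma 2, with $C_0$ large and $\varepsilon$ small in terms of $m$.

*Two enumerations.* For each middle quartet of factor $s$, choose an index $t$ as in $(*)$. Mark the quartet *past* if $t<s$ and *future* if $t>s$. Let $a_s$ and $a'_s$ be the numbers of common final and common initial steps of $P_s$ and $P'_s$. By admissibility, both middle steps lie between these common segments. There are $\prec1$ choices for all the marks and numbers, so we fix them.

The forward enumeration chooses $v_1$ and then factors $1,\dots,m$. The backward enumeration chooses $v_{m+1}$ and then factors $m,\dots,1$. By (3), a past quartet has $\prec1$ possible values when it is reached forward, and so does a future quartet when it is reached backward. Also by (3), a factor has $\prec1$ possible values once both its endpoints are known.

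We show that the forward and backward numbers of choices for factor $s$ have upper bounds whose product is $\prec B^2$. Write $P,P',a,a'$ for the data of this factor.

*Case 1: one quartet is past and the other is future.* In either direction, the new endpoint is the end of an arm that starts at a known quartet. Both numbers are $\prec B$.

*Case 2: both quartets are past.* Let $w$ be the vertex where the common final segment begins. Let $w'$ be the vertex where the common initial segment ends.

For the forward count, follow $P$ from the start of its middle step to $w$. Then follow $P'$ backward to the start of its middle step. By admissibility, this does not backtrack at $w$. It is a tame walk of length at most $k+2$ between vertices of known quartets. Hence $w$ has $\prec1$ possible values, and $v_{s+1}$ has $\prec b^a$.

For the backward count, follow $P$ backward from $v_{s+1}$ to $w'$, and then follow $P'$ forward to $w$. This is a tame walk of length at most $2k-a-2a'$ that ends at a previously visited vertex. The vertex $v_s$ lies $a'$ steps from it. Since $a+a'\le k$ and $b^k\prec n$, Lemma 2 shows that the number of choices is

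$$\prec\big(1+b^{2k-a-2a'}/n\big)\,b^{a'}\prec b^{k-a}.$$

*Case 3: both quartets are future.* This is symmetric to Case 2.

Multiplying the two enumerations, the square of the number of terms is $\prec n^2B^{2m}$. The number itself is thus $\prec nB^m$, which proves the lemma. ∎

**Lemma 5.** $\big\|\mathbb E[M\mid G]-\rho(R)\big\|\prec B$.

**Proof:** The diagonal entries are $\prec1$, so fix $u\ne v$. A *probe* consists of a length $j\le k$ and two real walks, one from $u$ and one from $v$. Each walk is one step longer than the corresponding arm of a route of length $j$. The last edges of the walks are the *tips*, and the remaining parts are the arms. There are exactly $2\mu/\theta\asymp B^2$ probes.

A probe is *proper* if its arms are vertex-disjoint paths. A proper probe with equal tips is a real route. A proper probe with different tips is called *open*. It yields a route with a virtual middle step exactly when its tips form a quartet.

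Thus $\mathbb E[M(u,v)\mid G]$ is a sum over ordered pairs of proper probes. A pair with $i$ real members contributes $O(\theta^{2-i})$. In particular, all entries of both matrices in the lemma are $\prec1$.

*Clean pairs.* Call $(u,v)$ *clean* if no real route from $u$ to $v$ has its middle edge on another such route. Call a pair of proper probes *generic* if no tip of either lies on the other, and no tip of an open member lies on a real route from $u$ to $v$. For clean $(u,v)$, any two distinct real routes form a generic pair.

Let $(u,v)$ be clean and take a generic pair with $i$ real members. Condition on the tips of each open member forming a quartet. Except with probability $\prec1/n$, the middle edge of each real member is grouped with an edge outside both probes and all real routes from $u$ to $v$. The pair is then admissible, and $R^{z,z'}=R-i$. Its contribution is therefore

$$(-\theta/2)^{2-i}\big(g(R-i)+\epsilon\big),\qquad \epsilon\prec1/n.$$

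Counting $R$ real routes and $2\mu/\theta$ open probes reproduces (5). To bound the error in this count, consider a uniformly random probe.

- It is improper with probability at most $\sigma_u+\sigma_v+\omega(u,v)$. Here $\sigma_u$ is the probability that a uniform real walk of length $k$ from $u$ is not a path, and $\omega(u,v)$ is the probability that independent such walks from $u$ and $v$ share a vertex.
- By (3), it is proper and has a given edge as a tip with probability $\prec1/B$. This also accounts for the probes that are real routes.
- By (3), it is proper and has a given edge $e$ on an arm with probability $\prec b^{-d(u,e)}+b^{-d(v,e)}$. We need this only when $e$ is the middle edge $e_P$ of a real route $P$.

The error at a clean pair is consequently

$$\prec\frac1n+\frac\mu B+\mu\big(\sigma_u+\sigma_v+\omega(u,v)\big)+\sum_P\big(b^{-d(u,e_P)}+b^{-d(v,e_P)}\big), \tag{7}$$

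where $P$ ranges over the real routes from $u$ to $v$. Each part of (7) is a matrix of norm $\prec B$:

- The constant terms have norm $1+n\mu/B=O(B)$.
- Since $\mathbb E\sigma_u=O(k^2/n)$, we have $\sum_u\sigma_u^2\le\sum_u\sigma_u\prec1$. The $\sigma$ terms thus have norm $\prec\mu\sqrt n\prec B$.
- The row sums of $\omega$ are at most $(k+1)^2$, because each normalized $A_j$ is doubly stochastic.
- For the last term, we bound the row sum at $u$. Each edge $e$ is the middle edge of $\prec B$ real routes from $u$, and $\sum_{e:\,d(u,e)\le k}b^{-d(u,e)}=O(k)$. Likewise, there are $O(B)$ possible middle edges, and $\sum_{v:\,d(v,e)\le k}R(u,v)b^{-d(v,e)}\prec1$ for each.

*Unclean pairs.* Suppose that the middle edge of $P$ lies on $P'\ne P$. Cut both routes at an endpoint of this edge. They differ on at least one side, so one half of $P$, together with $P'$, contains a cycle $C$.

Put $t=|C|$, $a'=d(u,C)$ and $a=d(v,C)$. Each route meets $C$ and has at most $k-a-a'$ edges on it. Hence

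$$t\le2(k-a-a'),\qquad t\le(k-a-a')+k/2+1. \tag{8}$$

Fix $(a,a',t)$ satisfying (8), and consider the indicator matrix of the pairs $(u,v)$ that admit such a cycle. Apply Lemma 2 to the walk that goes from $u$ to $C$ and then around $C$. The row sums are $\prec(1+b^{a'+t}/n)b^a$. Symmetrically, the column sums are $\prec(1+b^{a+t}/n)b^{a'}$. By (8), the product of these bounds is

$$b^{a+a'}+\frac{b^{a+2a'+t}+b^{2a+a'+t}}{n}+\frac{b^{2(a+a'+t)}}{n^2}\prec b^k.$$

The indicator matrix thus has norm $\prec B$. There are $O(k^3)$ triples and the entrywise error is $\prec1$, so the proof is complete. ∎

**Proof of Theorem 1.** The case $k=0$ is trivial. For $k\ge1$, Jensen's inequality and Lemma 4 give $\mathbb E\|\mathbb E[M\mid G]\|\le n^{2/m}B$ for every fixed even $m$. Markov's inequality and a union bound over $k$ yield $\|\mathbb E[M\mid G]\|\prec B$. The theorem now follows from (4) and Lemmas 3 and 5. ∎

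**Proof of Theorem 2.** We treat the full matrix first.

*Part (i) for $\gamma=1$.* Put $q_0=e^{-\lambda}$ and $\tau=q_0\sqrt b<1$. We show that whp $K$ is nonsingular for all $q\in[0,q_0]$. Since $K=I$ at $q=0$, positivity follows by continuity. All estimates below are uniform in $q$.

Let $\ell=\lfloor\delta\log n\rfloor$ for a small constant $\delta>0$. Call a cycle *short* if its length is at most $2\ell+5$. By (F3), short cycles are disjoint and isometric. By a first-moment bound, their vertex set $U$ satisfies $|U|\prec b^{2\ell}$. Take the short cycles and the remaining edges as the cells in (2). Then

$$(HK)(u,v)=I(u,v)\quad\text{if}\quad\begin{cases}u\notin U\text{ and }d(u,v)\le\ell+1,\text{ or}\\ u\in U\text{ and }d(u,v)\le L_0/2.\end{cases} \tag{9}$$

To see this, apply Lemma 1 to the ball around $u$ of radius $\ell+2$ or $L_0$, respectively. A cycle through $u$ in the first ball would yield a short cycle through $u$, so the edges at $u$ are bridges. The second ball has only one cycle. Both balls contain the required shortest paths, since a shortest path from $v$ to $w$ stays within distance $d(u,v)+d(u,w)$ of $u$.

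Row $u$ of $H$ has absolute sum $\prec1$ and is supported within distance $\ell+2$ of $u$. By (9), the rows of $HK-I$ indexed by $U$ have squared Frobenius norm

$$\prec|U|\sum_{j>L_0/2}b^jq_0^{2(j-\ell-2)}\prec(b/q_0)^{2\ell}\,\tau^{L_0}.$$

For small $\delta$, this is bounded by a negative power of $n$.

Outside $U$, the rows of $H$ agree with those of

$$H_0=\frac{(1+bq^2)I-qA}{1-q^2}.$$

Let $E_j(u,v)=\mathbb 1[d(u,v)=j]$. If $u\notin U$ and $1\le d(u,v)\le\ell+1$, then one neighbor of $u$ is closer to $v$ and the other $b$ are farther. On the rows outside $U$, therefore,

$$HK=I+\frac{bq^{\ell+2}E_\ell-q^{\ell+1}E_{\ell+1}}{1-q^2}+H_0\sum_{j>\ell}q^jE_j.$$

By Theorem 1 and (F2), each $E_j$ is a multiple of $J$ plus a matrix of norm $\prec b^{j/2}$. The matrix $H_0$ has bounded norm, and $H_0J$ is a multiple of $J$. The remainders thus contribute $\prec\tau^\ell$. For some constant $\eta>0$ and a scalar $\beta=\beta(q)$, we obtain

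$$\big\|HK-I-\beta\,\mathbf 1_{U^c}\mathbf 1^\top\big\|\le n^{-\eta}. \tag{10}$$

Suppose that $Kx=0$ and $\|x\|=1$, and let $w=\mathbf 1/\sqrt n$. By (10), $x$ is within $n^{-\eta}$ of a multiple of $\mathbf 1_{U^c}$. After changing its sign and decreasing $\eta$ if needed, $\|x-w\|=O(n^{-\eta})$.

Put $s=w^\top Kw\ge1$. By (1) and Theorem 1, $K$ is a multiple of $J$ plus a matrix of norm $\prec1$. Hence $\|K\|\le s+n^{\eta/2}$, and

$$0=w^\top Kx\ge s-O(n^{-\eta})\big(s+n^{\eta/2}\big)>0.$$

This is a contradiction.

*Part (i) for $\gamma<1$.* Theorem 1 and (F5) give

$$\|(D_k-p_kJ)_S\|\prec1+\sqrt\zeta\,b^{k/2}\qquad(k<k_*). \tag{11}$$

Again let $\ell=\lfloor\delta\log n\rfloor$. Write $K=K'+T$, where

$$K'(u,v)=\big(q^{d(u,v)}-q^\ell\big)_+,\qquad T=(1-q)\sum_{k\ge\ell}q^kD_k.$$

By (11) and (F2), $T_S$ is a nonnegative multiple of $J$ plus a matrix of norm $\prec q^\ell+\sqrt\zeta+n^{\gamma/2-\alpha}$. Thus whp $\mathrm{eig}_{\min}(T_S)\ge-n^{-\eta}$ for some $\eta>0$.

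Join two sample points if their distance is at most $\ell$, and call the resulting components *clusters*. The matrix $K'_S$ is block diagonal along the clusters.

Fix an integer $t>2/(1-\gamma)$. Choose $\delta$ so that $2t\ell\le L_0$ and every ball of radius $t\ell$ has at most $n^{(1-\gamma)/2}$ vertices. The probability that some such ball contains $t$ sample points is at most $n^{1-t(1-\gamma)/2}=o(1)$. Hence whp every cluster has fewer than $t$ points.

A cluster and its shortest paths then lie in a ball of radius $2t\ell$, which has at most one cycle. On the cluster, $K'$ differs entrywise from $K$ by at most $q^\ell$. Corollary 1 yields

$$\mathrm{eig}_{\min}(K_S)\ge c_q/\Delta-tq^\ell-n^{-\eta}>0.$$

*Part (ii).* Estimate (11) also holds for $\gamma=1$. Summing it in (1) gives $\mathrm{eig}_{\min}(K_S)\ge-n^{\gamma/2-\alpha+o(1)}$.

For the reverse inequality, take $k=\lfloor\log_bn\rfloor$. Let $\hat p$ be the average entry of $(D_k)_S$, and put $Y=(D_k)_S-\hat pJ$. Whp $|S|=(1+o(1))N$. By (11), $\|Y\|\prec\sqrt N$ and $\hat p=p_k+o(1)$, so $\hat p$ is bounded away from $0$ and $1$.

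The entries of $Y$ sum to zero, and corresponding entries of $Y$ and $K_S-q^{k+1}J$ have a nonnegative product. Therefore

$$\operatorname{tr}(K_SY)\ge(1-q)q^k\,\hat p(1-\hat p)\,|S|^2.$$

Suppose that $K_S+yI$ is positive semidefinite for some $y\ge0$. Since $\operatorname{tr}Y\ge0$,

$$\operatorname{tr}(K_SY)\le\operatorname{tr}\big((K_S+yI)Y\big)\le(1+y)\,|S|\,\|Y\|.$$

The two inequalities give $1+y\ge n^{\gamma/2-\alpha-o(1)}$. ∎

We now turn to the Erdős–Rényi model. Put $k_n=\lfloor\log_cn\rfloor$. It suffices to work along subsequences on which $c^{k_n+1}/((c-1)n)$ converges to a limit $\kappa>0$.

Let $W_r$ be the size of generation $r$ of a Poisson$(c)$ branching process, divided by $c^r$. Let $W=\lim_rW_r$, and let primes denote an independent copy. The next lemma is a weighted form of the known limit law for typical distances [21], [22].

**Lemma 6.** *Fix $r\ge1$, an integer $i$, and a bounded continuous function $f$. Put $x_u=f(Z_r(u)/c^r)$. Then, in probability,*

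$$\Phi_i:=\frac1{N^2}\sum_{u\ne v\in S}x_ux_vD_{k_n+i}(u,v)\ \longrightarrow\ \mathbb E\Big[f(W_r)f(W'_r)\big(1-e^{-\kappa c^iWW'}\big)\Big].$$

**Proof:** Let $k=k_n+i$. Grow layers alternately around vertices $1$ and $2$. Each new layer consists of the unreached neighbors of the previous layer on its side. Let $X_j$ and $Y_j$ be the layer sizes.

The event $d(1,2)>k$ occurs exactly when, for every $0\le t<k$, no edge joins layer $\lceil t/2\rceil$ of the first side to layer $\lfloor t/2\rfloor$ of the second. On this event, these layers are the true spheres. The potential edges in question are distinct and are never examined during the growth. Hence

$$\mathbb P\big(d(1,2)>k\mid\text{layers}\big)=\prod_{t<k}(1-c/n)^{X_{\lceil t/2\rceil}Y_{\lfloor t/2\rfloor}}.$$

Given the past, $X_{j+1}$ is binomial, with one trial per unreached vertex and success probability $1-(1-c/n)^{X_j}$. Any fixed number of layers therefore converges in law to two independent branching processes. The layer sizes have second moments $O(c^{2j})$, so

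$$\mathbb E|X_{j+1}-cX_j|=O\big(c^{j/2}+c^{2j}/n\big).$$

It follows that $\mathbb E|c^{-j}X_j-c^{-j_0}X_{j_0}|=O(c^{-j_0/2}+n^{-1/2})$ for $j_0\le j\le k/2+1$, and the same holds for $Y$.

In the sum $\frac cn\sum_{t<k}X_{\lceil t/2\rceil}Y_{\lfloor t/2\rfloor}$, the terms with $t<k-j_0$ have total expectation $O(c^{-j_0})$. Let $n\to\infty$ and then $j_0\to\infty$. The sum converges in law to $\kappa c^iWW'$, jointly with the first $r$ layers. Since $\mathbb P(d(1,2)\le2r)\to0$, this proves convergence of $\mathbb E\Phi_i$.

Given $G$, the variance of $\Phi_i$ is $O(1/N)$. Its conditional mean is $n^{-2}\sum_{u\ne v}x_ux_vD_k(u,v)$. Inserting an edge $yz$ changes a summand only if $u$ or $v$ is within distance $r$ of the edge, or if $d(u,y)+d(z,v)<k$ for one of its orientations. By (F4), the number of such summands has $L^2$ norm $O(n\log n)$. The Efron–Stein inequality bounds the variance of the conditional mean by $O(\log^2n/n)$. ∎

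**Proof of Theorem 3.** By (F4) and the Chernoff bound, the row sums of $(D_k)_S$ satisfy

$$\max_u\sum_{v\in S}D_k(u,v)\prec1+\min\{\zeta c^k,N\}. \tag{12}$$

*Part (i).* For $\gamma=1$, define $q_0$, $\ell$ and $H$ as in the proof of Theorem 2. Relation (9) still holds, and now $q_0c<1$. By (F4), the absolute row sums of $HK-I$ are

$$\prec(q_0c)^\ell+q_0^{-\ell}(q_0c)^{L_0/2},$$

uniformly in $q\le q_0$. For small $\delta$, they are less than one whp. Thus $K$ is nonsingular on $[0,q_0]$, and hence positive definite.

For $\gamma<1$, (12) gives $\|T_S\|\prec q^\ell+\zeta+n^{\gamma-\alpha}$. The cluster argument then applies, with $\Delta$ replaced by the maximum degree, which is $\prec1$.

*Part (ii).* Here $0<\alpha<\gamma\le1$. By (1) and (12), $\|K_S\|\prec n^{\gamma-\alpha}$. It remains to find a negative direction of this order.

We have $\mathbb E|\Phi_i|=O(\min\{1,c^i\})$ uniformly in $i$ and $n$, and $1/c<q<1$. Lemma 6 may therefore be summed in (1). In probability,

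$$\frac1{N^2q^{k_n}}\sum_{u\ne v\in S}x_ux_vK(u,v)\ \longrightarrow\ \mathbb E\big[f(W_r)f(W_r')\,\psi(WW')\big], \tag{13}$$

where

$$\psi(t)=(1-q)\sum_{i\in\mathbb Z}q^i\big(1-e^{-\kappa c^it}\big).$$

Since $\psi(ct)=c^\alpha\psi(t)$, the positive continuous function $e^{-\alpha s}\psi(e^s)$ has period $\log c$. With $z=\alpha+2\pi\mathrm i/\log c$, its first Fourier coefficient is proportional to

$$\int_{-\infty}^{\infty}e^{-zs}\big(1-e^{-\kappa e^s}\big)\,ds=-\kappa^z\,\Gamma(-z)\ne0.$$

The function is thus not constant. A nonconstant continuous periodic function is not midpoint convex, so neither is $\log\psi(e^s)$. Hence there are $w_1,w_2>0$ with

$$\psi(w_1w_2)^2>\psi(w_1^2)\,\psi(w_2^2).$$

Choose $y_1,y_2$ such that $\sum_{j,l}y_jy_l\,\psi(w_jw_l)<0$.

Both $w_1$ and $w_2$ lie in the support of $W$. Indeed, $\mathbb EW=1$, so the support contains some $w>0$. Moreover, $W$ has the law of $c^{-1}$ times the sum of a Poisson number of independent copies of itself. The support therefore contains $jw/c^l$ for all $j,l\ge1$, and so it equals $[0,\infty)$.

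Take continuous functions $f_j\ge0$, supported near $w_j$, with $\mathbb Ef_j(W)=1$. Put $f=y_1f_1+y_2f_2$. If the supports are small enough, then $\mathbb E[f(W)f(W')\psi(WW')]<0$. Since $\psi(t)=O(t^\alpha)$, dominated convergence shows that the limit in (13) is negative for some fixed $r$.

Finally, whp $\sum_{u\in S}x_u^2=O(N)$, while $Nq^{k_n}\asymp n^{\gamma-\alpha}\to\infty$. The Rayleigh quotient of $(x_u)_{u\in S}$ is therefore at most a negative constant times $n^{\gamma-\alpha}$, whp. ∎
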